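# A Short Proof of Darwiche's Bounds for Constant-Space Reasoning in Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Darwiche showed that variable elimination can compute marginals in a discrete dynamic Bayesian network (DBN) with connected slices in space independent of the number of slices. For $T$ slices of $n$ variables, his algorithm DVE obtains $m$ marginals at an interior slice in $O(n\exp(w))$ space and $O(n\exp(w)(T+m))$ time. Here $w$ is the width of its elimination order, and $w_t\le w<w_t+n$, where $w_t$ is the temporal bandwidth. We give a shorter proof of this theorem and of his tight width bounds for slice-by-slice elimination. It rests on one observation: once a connected set of variables has been eliminated, their conditional probability tables have all been multiplied into the same table. Applied to one slice, this gives the lower bound on the width. Applied to the finished slices, it gives the space bound. No moral graph, fill-in theorem or graph of tables is needed.

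**Keywords:** Dynamic Bayesian networks, variable elimination, elimination orders, temporal bandwidth, space complexity.

## 1 Introduction

A dynamic Bayesian network (DBN) describes a stochastic process by repeating one group of variables, a *slice*, at each time step. We write $\mathbf V^1,\dots,\mathbf V^T$ for the slices and $n$ for their common size. Our assumptions throughout are those of Darwiche [2]:

- (a) All slices have the same structure.
- (b) An edge between different slices, called a *temporal edge*, leads from a slice to its successor. These edges follow the same pattern at every step.
- (c) Each slice is connected.

A set of variables is *connected* if the subgraph it induces is connected when directions are ignored. Variables are discrete, with domains of bounded size.

The task is to compute marginals at one slice given evidence. It is called *prediction* when that slice is the last and *diagnosis* when it is the first. Ordinary variable elimination [4, 9] stores tables for all $T$ slices. Darwiche's algorithm DVE instead sweeps toward the query slice from both ends, generating tables as it goes. His main result [2, Theorem 4] says that DVE needs space independent of $T$, and it bounds the running time and the width. Two of its claims carry the difficulty:

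1. Whatever choices the algorithm makes, it builds a table containing a whole interface between two slices.
2. Only $O(n)$ tables are in memory at any time.

Darwiche proves the first claim by defining a graph whose nodes are tables. One lemma shows that this graph stays connected under elimination, and two more supply its initial connectivity in the backward and forward cases. He proves the second claim by a separate induction, which follows the production and consumption of tables through each phase of the algorithm.

The shortest other route known to us uses the characterization of fill-in edges by paths, due to Rose, Tarjan and Lueker [8]. Kjærulff [6] used it to show that an interface becomes a clique of the triangulated moral graph. Bilmes and Bartels [1, Section 2] apply it in both time directions to bound clique sizes; see also Murphy [7]. This gives the first claim, given the path theorem and the correspondence between cliques and tables. The second claim still needs its own argument.

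We obtain both claims from a single short lemma. The earlier arguments follow an *adjacency* relation, between tables or between variables, and must carry paths through the successive eliminations. We ask instead which of the original tables have been *multiplied together*. This is an equivalence relation that only grows, so transitivity does the work.

The theorems and algorithms below are Darwiche's, as are the tightness examples and, in substance, the upper bounds on the width. Recording which original tables went into a product is also an established device. It underlies the construction of dtrees from elimination orders [3] and resembles the merging of elements in sparse Gaussian elimination [5]. Our lemma is a close relative of [2, Lemmas 1–3] and of the path theorem, though it uses neither. Our contribution is the shorter proof, in which this one device yields both the lower bound on the width and the space bound.

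Section 2 recalls variable elimination. Section 3 treats prediction, and Section 4 treats diagnosis and states the main theorem. Section 5 concludes. All proofs are in Appendix A.

## 2 Variable Elimination

The conditional probability table (CPT) of a variable mentions that variable and its parents. Variable elimination works on a collection $\Sigma$ of tables, initially empty, by two operations:

- To *load* a CPT, set to zero its entries that contradict the evidence, and put it in $\Sigma$. To load a slice is to load its $n$ CPTs.
- To *eliminate* a variable $X$, remove from $\Sigma$ all tables that mention $X$, multiply them, sum $X$ out of the product, and put the result in $\Sigma$. The removed tables are said to be *consumed*.

A variable may be eliminated only after every CPT mentioning it has been loaded. When all variables are gone, the remaining tables are numbers, and by distributivity their product is the probability of the evidence.

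The *width* $w$ of an elimination order is one less than the largest number of variables in any product formed. Every CPT is eventually consumed, so no table has more than $w+1$ variables. As in [2], time and space refer to table operations and table storage. Storing such a table, or performing one operation on it, costs $O(\exp(w))$.

To *answer the queries* from a given $\Sigma$, we do the following for each query variable $X$ and each of its values $x$. We copy $\Sigma$, enter the extra evidence $X=x$, and eliminate all remaining variables from the copy. Every such run uses the same order, which forms the end of the overall elimination order. Normalizing the results over $x$ gives the posterior of $X$. Thus $m$ queries take $O(m)$ runs.

One degenerate case needs a convention that [2] leaves implicit. If there are no temporal edges, each finished slice leaves only a number, and we store just the running product of these numbers.

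## 3 Prediction

The *slice-by-slice* algorithm, called VE_PD′ in [2], is as follows. Here and below, the variables of a set may be eliminated in any order.

1. Load slice 1.
2. For $k=1,\dots,T-1$: load slice $k+1$ and eliminate $\mathbf V^k$.
3. Answer the queries, which concern slice $T$.

**Definition 1** *For $k>1$, the interface $\mathbf I^k$ consists of those variables of slice $k$ that appear in some CPT together with a variable of slice $k-1$. Its size $w_i$ is the interface width.*

Equivalently, a variable of slice $k$ is in $\mathbf I^k$ when it or one of its children has a parent in slice $k-1$.

**Theorem 1** ([2, Theorem 1]) *For a DBN satisfying (a)–(c) with $T>1$, every order used by* VE_PD′ *has width $w_i\le w<w_i+n$. Both bounds are tight.*

Darwiche's second prediction algorithm postpones the elimination of variables that the next slice depends on.

**Definition 2** *For $1\le k<T$, the forward interface $\mathbf F^k$ consists of those variables of slice $k$ that have a child in slice $k+1$. Its size $w_t$ is the temporal bandwidth. We put $\mathbf F^0=\emptyset$.*

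Hence the CPTs of slice $k$ together mention exactly the variables $\mathbf F^{k-1}\cup\mathbf V^k$. The postponing algorithm is a special case of the one in the next section.

## 4 Diagnosis

Diagnosis eliminates whole slices, starting from the last. Algorithm DVE combines this backward sweep with the postponing forward sweep, in order to answer $m\ge1$ queries at a slice $q$:

1. For $k=1,\dots,q-1$: load slice $k$ and eliminate $\mathbf F^{k-1}\cup(\mathbf V^k\setminus\mathbf F^k)$.
2. For $k=T,\dots,q+1$: load slice $k$ and eliminate $\mathbf V^k$.
3. Load slice $q$ and answer the queries. The variables still to be eliminated are $\mathbf F^{q-1}\cup\mathbf V^q$.

Each variable is eliminated only after its own CPT and those of its children have been loaded, so the answers are correct. The case $q=1$ is the diagnosis algorithm VE_DG of [2], and the case $q=T$ is the prediction algorithm VE_PD.

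**Theorem 2** (Main theorem; [2, Theorems 2 and 4]) *Run* DVE *at any slice $q$ of a DBN satisfying (a)–(c) with $T>1$, and let $w$ be the width of the order it uses. Then it takes $O(n\exp(w))$ space and $O(n\exp(w)(T+m))$ time, and $w<w_t+n$. If $q<T$, then also $w\ge w_t$. Both bounds on $w$ are tight.*

Theorem 4 of [2] is the case $1<q<T$. Theorem 2 of [2] is the statement about the width for $q=1$.

## 5 Conclusion

The lower bound on the width and the space bound have a common cause: a connected, fully eliminated part of the network ends up in a single table. That table must mention the interface to the rest of the network, which forces the width up. It also accounts for all the CPTs of that part, however many slices it spans, which keeps the number of tables down.

## A Proofs

**Definition 3** *A freshly loaded CPT holds itself. The table produced by an elimination holds every CPT that was held by one of the consumed tables.*

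Each loaded CPT thus has exactly one holder in $\Sigma$, and every table holds at least one CPT. Two CPTs with a common holder have a common holder ever after. Moreover:

> $(*)$ A table in $\Sigma$ mentions exactly the uneliminated variables of the CPTs it holds.

Indeed, a CPT has no eliminated variable when it is loaded, a product mentions the variables of all its factors, and eliminating $X$ removes $X$, and only $X$, from $\Sigma$.

**Lemma 1** *Suppose that a nonempty connected set $\mathbf S$ of variables has been eliminated. Then a single table holds the CPTs of all members of $\mathbf S$ and of their children. If these CPTs mention $b$ uneliminated variables, then $w\ge b$.*

Let $X\to Y$ be an edge with $X\in\mathbf S$. The CPTs of $X$ and $Y$ both mention $X$, so by $(*)$ they have had a common holder since $X$ was eliminated. As $\mathbf S$ is connected, all the CPTs in question have the same holder.

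By $(*)$, this holder mentions the $b$ variables. It is not an original CPT, since the CPTs of $\mathbf S$ have been consumed. It therefore arose by summing one variable out of a product over at least $b+1$ variables. □

### Proof of Theorem 1

*Lower bound.* Just after $\mathbf V^1$ is eliminated, the CPTs of its children mention all of $\mathbf I^2$, and none of $\mathbf I^2$ has been eliminated. Lemma 1 with $\mathbf S=\mathbf V^1$ gives $w\ge w_i$.

*Upper bound.* A CPT is consumed only when one of its variables is eliminated. So every CPT that enters a product during the elimination of $\mathbf V^k$ mentions a variable of slice $k$ or earlier. The uneliminated variables of such a CPT lie in $\mathbf V^k\cup\mathbf I^{k+1}$, or in $\mathbf V^T$ if $k=T$. By $(*)$, $w+1\le n+w_i$.

*Tightness.* A chain has $n=w_i=w_t=1$ and $w=1$, which attains the lower bound. For the upper bound, let one variable in each slice have as parents all the other variables of that slice and all those of the preceding slice. Then $w_i=w_t=n$ and some CPT has $2n$ variables, so $w=2n-1$. □

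### Proof of Theorem 2

By *round $k$* we mean the part of DVE that loads slice $k$ and performs the eliminations that go with it. In particular, Step 3 is round $q$.

*Lower bound.* If $q<T$, then at the end of round $T$ the set $\mathbf V^T$ has been eliminated and no variable of $\mathbf F^{T-1}$ has. Lemma 1 with $\mathbf S=\mathbf V^T$ gives $w\ge w_t$.

*Upper bound.* The tables left by Step 1 mention only slices before $q$. Step 2 never consumes them, so we may set them aside until Step 3. With this done, the uneliminated variables of the CPTs in use during any round $k$ all lie in $\mathbf F^{k-1}\cup\mathbf V^k$. By $(*)$, $w+1\le w_t+n$. The two examples in the proof of Theorem 1 show that both bounds are tight.

*Space.* At any moment, all loaded slices but at most two are fully eliminated. The possible exceptions are $k-1$ and $k$ in Step 1, $q-1$ and $k$ in Step 2, and $q-1$ and $q$ in Step 3. Their CPTs have at most $2n$ holders.

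The other loaded slices form at most two blocks of consecutive slices, one starting at slice 1 and one ending at slice $T$. If there are temporal edges, each block is connected, so by Lemma 1 its CPTs have one holder. If there are none, the blocks have left only the running product of Section 2. In either case
$$|\Sigma|\le 2n+2 .$$
Step 3 needs one copy of $\Sigma$ at a time, so the space is $O(n\exp(w))$.

*Time.* Each multiplication of two tables reduces the number of tables by one, and only loading increases it. So Steps 1 and 2 perform at most $nT$ loads, $nT$ multiplications and $nT$ summations. Each of the $O(m)$ runs in Step 3 starts with at most $2n+2$ tables and $2n$ variables, and so takes $O(n)$ table operations. In all there are $O(n(T+m))$ operations, each costing $O(\exp(w))$. □
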